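# Interval Weights and Thresholds in Kolmogorov's Theorem (and Why They Cost Exponentially Many Neurons)

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Kolmogorov's theorem, one fixed network with $2n+1$ neurons in its second layer represents every continuous function on $[0,1]^n$, if the activation of that layer is chosen suitably. In 1993, Nakamura, Mines and Kreinovich showed that the activations can be computed with guaranteed accuracy. The weights and thresholds of their network are exact numbers.

We ask for a network that represents every continuous function for *all* weights and thresholds from given intervals. The outer activation may depend on their actual values. As in Kolmogorov's formula, each neuron of the first layer reads one input and feeds one neuron of the second layer.

For a strictly increasing inner activation and positive weights, we prove that the least possible number of neurons in the second layer lies between $2^{n-2}$ and $64n^2 2^n$. The lower bound holds for arbitrarily narrow intervals. The upper bound is attained by a computable activation, with all weights ranging over $[1/2,2]$. For arbitrary continuous inner activations and signs, exponentially many neurons are still necessary. For a Lipschitz inner activation, no number of neurons is enough.

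## 1 Some history, and the problem

**1957–65: Kolmogorov's theorem.** Kolmogorov [10] proved that continuous functions of several variables can be built from addition and continuous functions of one variable. In Sprecher's form [12], there are an increasing continuous function $\psi$ and numbers $\lambda,\varepsilon>0$ such that every continuous $f:[0,1]^n\to\mathbb R$ can be written as

$$f(x)=\sum_{q=0}^{2n}\chi\Big[\sum_{p=1}^n\lambda^p\psi(x_p+\varepsilon q)+q\Big]\tag{1}$$

with a continuous $\chi$.

**1967–85: How smooth, and how many terms?** The inner functions in Kolmogorov's theorem can be Lipschitz (Fridman [5]), but not continuously differentiable (Vitushkin and Henkin [14]). For $n\ge2$, and inner functions independent of $f$, the number $2n+1$ cannot be lowered (Sternfeld [13]).

**1987–93: A single network with guaranteed accuracy.** Hecht-Nielsen [6] read (1) as a neural network. Its first layer has one neuron for each pair $(p,q)$, and its second layer has one for each $q$. Nakamura, Mines and Kreinovich [11] showed that $\psi$ can be computed, and that $\chi$ can be computed from $f$, with any prescribed accuracy (see also Brattka [1]). Their motive was that neurons are never manufactured exactly. They wanted one design that could be made more accurate without adding neurons.

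**What about the weights?** Weights and thresholds are not manufactured exactly either. A manufacturer can only promise an interval for each of them.

One $\chi$ cannot give exactly $f$ throughout these intervals, since a common change of the output weights rescales the output. We can, however, measure the network that was delivered and choose $\chi$ afterwards. We then need a guarantee that a suitable $\chi$ exists.

**2025–26: Stability results.** The closest earlier work is by Dzhenzher and Freedman [4]. They let a homeomorphism from a prescribed *countable* family act on the outputs of the first layer. They showed that $2n+1$ terms still suffice if $\chi$ may depend on this homeomorphism, and they left continuous families open.

Dzhenzher then studied translations of the inner sums, with $\chi$ independent of the translation. He obtained uniform approximation for bounded translations [2], and representation almost everywhere for random translations with a singular law [3]. In these results, the arguments of the first layer are not perturbed.

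**The problem.** Is there a network of Kolmogorov's type that represents every continuous function, whatever values its weights and thresholds take in given intervals? If so, how many neurons does it need?

**Our answer.** Such a network exists, and it can be constructed by an algorithm. But the number $2n+1$ must be replaced by an exponential. For strictly increasing $\psi$ and positive weights, the right number is $2^n$, up to a factor of order $n^2$.

**Where the tools come from.** We use the duality between superpositions and measures, as in [13, 14], and the Baire category method of Hedberg [7] and Kahane [8]. Staircase functions with non-overlapping gaps go back to Kolmogorov. Lemma 3 below is an analogue of the dimension inequalities for generic functions in model theory (see, e.g., [9]). The new point is that every subset of the variables needs neurons of its own, which are singular in exactly these variables.

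## 2 Definitions and main results

Throughout, $n\ge2$. The norm $\|\cdot\|$ is the supremum norm for functions and the total variation norm for signed measures. "Computable" has its usual meaning, as in [11]. An input function $f$ is given together with a modulus of continuity.

**Definition 1.** A *Kolmogorov network of width $m$* is an expression

$$\sum_{q=1}^m v_q\,\chi\Big[\sum_{p=1}^n\lambda_{pq}\,\psi(w_{pq}x_p+b_{pq})+\theta_q\Big].\tag{2}$$

The numbers $w_{pq},\lambda_{pq},v_q$ are its *weights*, and $b_{pq},\theta_q$ are its *thresholds*. By *neuron $q$* we mean the $q$th neuron of the second layer.

**Definition 2.** A *design* consists of a continuous function $\psi:\mathbb R\to\mathbb R$ and an interval of positive length for each weight and each threshold. It is *guaranteed* if, for every choice of values from these intervals, every continuous $f:[0,1]^n\to\mathbb R$ equals (2) for some continuous $\chi$.

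For the lower bound we allow more general networks. Each neuron has its own activation, and only the thresholds of the first layer are uncertain.

**Theorem 1.** *Let $\tau>0$, let $g_{pq}:\mathbb R\to\mathbb R$ be continuous $(p\le n,\ q\le m)$, and put*
$$\varphi_q(x)=\sum_{p=1}^n g_{pq}(x_p+\beta_{pq}).$$
*Assume one of the following:*

*(a) all $g_{pq}$ are strictly increasing, and $m<2^{n-2}$;*

*(b) $m<(3/2)^{\lfloor (n-1)/2\rfloor}$;*

*(c) all $g_{1q}$ are locally Lipschitz;*

*(d) $g_{2q}=\lambda g_{1q}$ for all $q$, with one constant $\lambda>0$.*

*Then there are shifts $|\beta_{pq}|\le\tau$ and a continuous function $f$ on $[0,1]^n$ that is not of the form $\sum_q\chi_q\circ\varphi_q$ with bounded Borel $\chi_q$. Moreover, $f$ is not a uniform limit of such sums with uniformly bounded $\chi_q$.*

*Comment.* In (c) and (d), the width is arbitrary. Case (d) covers formula (1). Thus the network of [11] can be spoiled by arbitrarily small errors in its thresholds, whatever $\psi$ is and however many terms we take.

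**Theorem 2.** *Let $m=64n^2 2^n$. There is an algorithm that, given $n$, computes a strictly increasing continuous function $\psi$ for which the intervals*
$$w_{pq},\ \lambda_{pq},\ v_q\in[\tfrac12,2],\qquad |b_{pq}-5(n(q-1)+p)|\le1,\qquad|\theta_q-4nq|\le1$$
*form a guaranteed design. From $f$, the actual weights and thresholds, and a rational $M>\|f\|$, one can compute a suitable $\chi$ with $\|\chi\|\le4M$.*

**Corollary.** *The least width $m(n)$ of a guaranteed design with strictly increasing $\psi$ and positive weights satisfies*
$$2^{n-2}\le m(n)\le64n^2 2^n.$$
*Every guaranteed design has width at least $(3/2)^{\lfloor (n-1)/2\rfloor}$, and its $\psi$ is not locally Lipschitz.*

Indeed, apply Theorem 1 to $g_{pq}(t)=\lambda_{pq}\psi(w_{pq}t+b_{pq})$, with the parameters at the midpoints of their intervals and $\tau$ small.

*Comments.*

1. The algorithms of Theorem 2 use exhaustive search and are not meant for practice. We do not claim that $\psi$ satisfies a Hölder condition, as it does in [11].

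2. Theorem 1 uses the independence of the $nm$ shifts. It does not cover networks in which one first-layer neuron feeds several sums. Nor does it exclude approximation by outer functions whose norms tend to infinity.

3. We do not know the exact base of the exponential for arbitrary continuous $\psi$ and arbitrary signs.

## 3 Proofs

We write $\varphi_*\mu$ for the image of a signed measure $\mu$ under a map $\varphi$.

### 3.1 Proof of Theorem 1

**1. Reduction to measures.** It suffices to find fixed shifts and signed measures $\mu_j$ on the cube such that
$$\|\mu_j\|\ge1,\qquad e_j:=\sum_q\|(\varphi_q)_*\mu_j\|\to0.\tag{3}$$
Indeed, the measures $\mu_j/(e_j+1/j)$ then have unbounded norms. By the Banach–Steinhaus theorem, their integrals against some continuous $f$ are unbounded. But if $f$ were a uniform limit of sums with $|\chi_q|\le M$, we would have $|\int f\,d\mu_j|\le Me_j$.

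**2. Slopes of chords.** Let $W=[\frac12-\tau,\frac12+\tau]$. For a continuous $g$, let $\mathrm{Sl}(g)$ be the set of slopes of its chords with ends in $W$. This set is an interval. Put $\Delta_hg(t)=(g(t+h)-g(t))/h$ for $h\neq0$. We need two facts.

(i) For every $y\in\mathrm{Sl}(g)$, there are points $t_h\in W$ with $\Delta_hg(t_h)\to y$ as $h\to0$.

(ii) Given a compact subset of the interior of $\mathrm{Sl}(g)$, for all small $h\ne0$ the function $\Delta_hg$ takes on $W$ every value from this subset.

For (i), let $y$ be the slope over $[s,s']$. The mean of $\Delta_hg$ over $[s,s']$ is
$$\frac1{h(s'-s)}\Big(\int_{s'}^{s'+h}g-\int_s^{s+h}g\Big).$$
It tends to $y$, and it is attained at some point $t_h$. Fact (ii) follows from (i) and the intermediate value theorem.

**3. Tame and wild functions.** Call $g$ *tame* if there is a Borel set $X(g)\subset W$ of positive length such that $g_*\nu$ is absolutely continuous for every absolutely continuous signed measure $\nu$ on $X(g)$ of total mass zero. Otherwise call $g$ *wild*. The following functions are tame.

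- A function that is constant on $W$. Here $g_*\nu=0$.
- A function with $\mathrm{Sl}(g)$ bounded away from zero. Its inverse is Lipschitz, so $X(g)=W$ works.
- A function that is not constant on $W$ and has bounded $\mathrm{Sl}(g)$. It is Lipschitz on $W$. By the area formula, we can take for $X(g)$ the set where $g'$ exists and is non-zero.

So for a wild $g$, the interval $\mathrm{Sl}(g)$ is unbounded and has $0$ in its closure. Hence it contains $(0,\infty)$ or $(-\infty,0)$.

**4. Product measures.** Our measures will be products of factors on disjoint blocks of coordinates. Since $\varphi_q$ is a sum, the image of a product is the convolution of the images of its factors. Unused coordinates get the factor $\delta_{1/2}$, and unspecified shifts are $0$. There are three other kinds of factors.

*The probe* is $\delta_{1/2+1/j}-\delta_{1/2}$ on coordinate $n$, where $j\ge2$. It is the only factor that depends on $j$. We use it in cases (a), (b) and (c).

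*A diffuse factor* is placed on one coordinate $p<n$. For each $q$ with tame $g_{pq}$, choose $\beta_{pq}$ so that $\frac12+\beta_{pq}$ is a density point of $X(g_{pq})$. The set of $t\in[0,1]$ with $t+\beta_{pq}\in X(g_{pq})$ for all these $q$ has positive length. On this set, take an absolutely continuous signed measure of norm $1$ and total mass $0$.

For each such $q$, the image of this factor is a fixed $L^1$ function. Convolving it with the image of the probe gives the difference of two of its translates, and the distance between them tends to $0$. Translation is continuous in $L^1$, so $\|(\varphi_q)_*\mu_j\|\to0$. We say that the factor *kills* neuron $q$.

*A dipole* on a block of coordinates is $\delta_{a+d}-\delta_a$, where $a=(\frac12,\dots,\frac12)$ and $d\neq0$ is small. If the part of $\varphi_q$ belonging to this block has equal values at $a$ and $a+d$, then $(\varphi_q)_*\mu_j=0$. Again we say that the factor kills $q$.

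Different factors use different shifts. So (3) holds as soon as each neuron is killed by some factor.

**5. Case (a).** Since $m<2^{n-2}$, some $D\subset\{1,\dots,n-2\}$ differs from each of the sets
$$\{p\le n-2:\ g_{pq}\text{ is wild}\},\qquad q\le m.$$
Let $B=\{1,\dots,n-2\}\setminus D$. Put diffuse factors on the coordinates in $D$. Each neuron $q$ that they do not kill has a wild function $g_{p_0q}$ with $p_0\in B$. For this function, $\mathrm{Sl}(g_{p_0q})=(0,\infty)$.

We kill all the remaining neurons by one dipole on $B\cup\{n-1\}$. Its displacement is $h$ in each coordinate of $B$, and $-\Lambda h$ in coordinate $n-1$.

For each remaining neuron, choose slopes $y_p\in\mathrm{Sl}(g_{pq})$ for the coordinates $p\ne p_0$ of this block. They are positive. Take $\Lambda>0$ so large that, for every remaining neuron,
$$y:=\Lambda y_{n-1}-\sum_{p\in B\setminus\{p_0\}}y_p>0.$$
By (i), we can choose the shifts so that the coordinates other than $p_0$ change $\varphi_q$ by $-(y+o(1))h$. By (ii), for small $h$ we can choose $\beta_{p_0q}$ so that coordinate $p_0$ cancels this change exactly. Fix one $h$ that is small enough for all neurons.

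**6. Case (b).** Form $k=\lfloor(n-1)/2\rfloor$ disjoint pairs from the first $n-1$ coordinates. For each pair there are three options: two diffuse factors, a dipole with $d=(h,h)$, or a dipole with $d=(h,-h)$.

For each neuron and each pair, at least one option can kill the neuron. If one of its two functions is tame, the first option does. Otherwise, their sets of slopes have interior points $e,e'\in\{1,-1\}$. By (ii), the dipole with $d=(h,-ee'h)$ then kills the neuron for suitable shifts, whenever $h$ is small.

So each neuron survives at most $2^k$ of the $3^k$ combinations of options. Since $m2^k<3^k$, some combination kills all neurons.

**7. Cases (c) and (d).** In case (c), a diffuse factor on coordinate $1$ kills all neurons.

In case (d), use only the dipole with $d=(\lambda h,-h)$ on coordinates $1,2$. It kills $q$ if
$$\Delta_{\lambda h}g_{1q}(\tfrac12+\beta_{1q})=\Delta_{-h}g_{1q}(\tfrac12+\beta_{2q}).$$
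If $g_{1q}$ is affine on $W$, this holds for small $h$ with zero shifts. Otherwise $\mathrm{Sl}(g_{1q})$ has an interior point, and (ii) provides the shifts. Q.E.D.

### 3.2 Theorem 2: an algorithm that computes $\psi$

*Motivation.* The preceding proof tells us what to build. A neuron must be wild in the coordinates where a measure is diffuse, and should have controlled slopes in the coordinates where it has atoms. We therefore give each subset of the coordinates its own group of neurons.

**1. Notation.** Put
$$K=12n^2,\qquad L=64n^2,\qquad m=2^nL,\qquad i(p,q)=n(q-1)+p.$$
Assign to each neuron $q$ a set $S_q\subset\{1,\dots,n\}$, using every subset $L$ times. Let $D_q$ be the complement of $S_q$.

We will construct strictly increasing continuous *pieces* $\psi_{pq}$ on $J=[-1,3]$, and glue them into one function in step 7. Parameters $w_{pq},\lambda_{pq}\in[\frac12,2]$ and $\beta_{pq}\in[-1,1]$ are called *admissible*. From now on,
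$$u_{pq}(t)=\lambda_{pq}\psi_{pq}(w_{pq}t+\beta_{pq}),\qquad\varphi_q(x)=\sum_pu_{pq}(x_p).$$

For $p\in S_q$, the piece will be *rigid*. This means that all its chords have slopes in $[\alpha_{pq},2\alpha_{pq}]$, where
$$\log_2\alpha_{pq}=-K^2\,2^{i(p,q)}.$$

A *site* is a pair $(p,t)$ with $t\in[0,1]$. A *rigid collision* of neuron $q$ is a pair of points $x\ne x'$ of the cube that agree on $D_q$ and satisfy $\varphi_q(x)=\varphi_q(x')$. Its sites are the pairs $(p,x_p)$ and $(p,x'_p)$ for which $x_p\ne x'_p$. This notion involves only the rigid pieces.

**2. Collisions among a few sites.**

**Lemma 1.** *For any rigid pieces, any admissible parameters, and any set $H$ of at most $K$ sites, fewer than $K$ neurons have a rigid collision with all its sites in $H$.*

*Proof.* By a *gap* we mean an interval between consecutive sites of $H$ in one coordinate. There are fewer than $K$ gaps.

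Take such a collision of neuron $q$. For each $p$ with $x_p\ne x'_p$, choose a longest gap between $x_p$ and $x'_p$, and let $\gamma_p$ be its length. Then $a_p=|u_{pq}(x_p)-u_{pq}(x'_p)|$ satisfies
$$\tfrac14\alpha_{pq}\gamma_p\le a_p\le8K\alpha_{pq}\gamma_p.$$
The signed increments add up to zero, so the two largest satisfy $a_{p'}\le a_p\le na_{p'}$. Therefore
$$\big|\log_2(\alpha_{pq}\gamma_p)-\log_2(\alpha_{p'q}\gamma_{p'})\big|\le\log_2(32nK)<K.\tag{4}$$
Join these two gaps by an edge.

If $K$ different neurons gave edges, the resulting multigraph would contain a cycle. Add the differences in (4) along this cycle. The result has absolute value less than $K^2$. On the other hand, the lengths of the gaps cancel. What remains is $K^2$ times a signed sum of distinct powers of $2$, and such a sum is a non-zero integer. This is a contradiction. ∎

**3. More equations than unknowns.** The next observation will be used three times.

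**Lemma 2.** *Let $\Omega\subset\mathbb R^U$ be bounded. Consider a list of $E>U$ equations that are affine in $c\in\mathbb R^d$, with coefficients and free terms that are Lipschitz functions of $y\in\Omega$. Suppose that each equation has a pivot: a coordinate of $c$ whose coefficient is bounded away from zero in this equation and vanishes in all earlier ones. Then, for almost every $c$, there is no solution $y\in\Omega$.*

*Proof.* The pivots are distinct, and their coefficients form a triangular matrix. Solving for them expresses the pivots as locally Lipschitz functions of $y$ and the other $d-E$ coordinates. So the vectors $c$ that admit a solution lie in a locally Lipschitz image of a subset of $\mathbb R^{U+d-E}$. Since $U+d-E<d$, they form a null set. ∎

**4. Choosing the rigid pieces.**

**Lemma 3.** *The rigid pieces can be chosen so that the following holds for all admissible parameters. Suppose that a list of $E$ rigid collisions involves $m'$ neurons and $N$ different sites. Suppose also that each collision has a new site, that is, one that occurs in no earlier collision of the same neuron. Then*
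$$E\le N+3nm'.$$

*Proof.* The tuples of rigid pieces form a complete metric space under the supremum norm.

The *pattern* of a list records its neurons, the coordinates of its sites, and which sites are paired in each collision. It does not record the positions of the sites. There are countably many patterns.

Fix a pattern that has the new-site property and satisfies $E>N+3nm'$, and fix an integer $j\ge1$. Let $\Omega$ consist of all choices of the $N$ positions and the $3nm'$ admissible parameters such that different sites of one coordinate are at least $1/j$ apart. The pattern gives $E$ equations on the compact set $\Omega$. The tuples for which they have no solution form an open set. By Baire's theorem, it suffices to show that this set is dense.

Any tuple can be approximated by one whose slopes lie in compact subintervals of $(\alpha_{pq},2\alpha_{pq})$. To each piece add a linear combination of the usual hat functions on a grid of step $1/(8j)$. Let $c$ be the vector of all the coefficients. For small $c$, the pieces remain rigid.

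The arguments of one piece at different sites are at least $1/(2j)$ apart. So no hat function is non-zero at two of them. Split $\Omega$ into finitely many parts such that, on each part and for each collision, one fixed hat function is at least $1/2$ at the argument of the new site. The coefficient of this hat function is then a pivot. By Lemma 2, almost every $c$ gives a tuple with no solution. ∎

**5. Choosing the other pieces.** Fix the rigid pieces. A *staircase of order $k$* consists of a number $\rho>0$ and, for each pair $(p,q)$ with $p\in D_q$, the following data:

- finitely many *jump points*, which divide $J$ into intervals of lengths strictly between $3\rho$ and $1/k$;
- a *height* for each of these intervals, exceeding the preceding height by more than $2\rho$.

The open $\rho$-neighborhoods of the jump points are *walls*. The closed intervals that remain are *plateaus*, and $c(P)$ denotes the height of a plateau $P$. Walls and plateaus of different pairs $(p,q)$ are regarded as different objects.

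The pieces *follow* the staircase if $|\psi_{pq}-c(P)|<\rho$ on every plateau $P$ of $(p,q)$. Given the parameters, we say that $t\in[0,1]$ *lies on* a wall or plateau of $(p,q)$ if $w_{pq}t+\beta_{pq}$ belongs to it.

Call a staircase of order $k$ *generic* if neither of the following configurations exists for any admissible parameters.

**(G1)** An index $p$, points $t_1,\dots,t_{2m+1}\in[0,1]$, and $4m+2$ different walls of pairs $(p,\cdot)$, two for each point, such that each point lies on the closures of its two walls.

**(G2)** An integer $1\le l\le k$, numbers $z_1,\dots,z_l\in[-l,l]$, points $y^1,\dots,y^r$ of the cube with $r=3m+l$, and a list of $2nr$ valid inequalities of the form
$$\Big|\sum_{p\in S_q}u_{pq}(y^i_p)+\sum_{p\in D'}\lambda_{pq}c(P'_p)-\sum_{p\in D_q}\lambda_{pq}c(P_p)-z_j\Big|\le4n\rho.\tag{5}$$
Here $q,i,j$, the set $D'\subset D_q$, and the plateaus $P_p,P'_p$ of $(p,q)$ may vary along the list. Each inequality must contain a plateau that occurs in it exactly once and in no earlier inequality.

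**Lemma 4.** *The pieces with $p\in D_q$ can be chosen continuous and strictly increasing, and so that for every $k$ they follow some generic staircase of order $k$.*

*Proof.* Work in the complete space of tuples of non-decreasing continuous functions on $J$. The tuples that follow some generic staircase of order $k$ form an open set. We show that it is dense.

Approximate a given tuple by step functions with strictly increasing heights and very short steps. There are finitely many combinatorial forms of (G1) and (G2). Consider them with $\rho=0$, as systems of equations.

In (G1), there are $4m+2$ equations. The unknowns are $2m+1$ points and at most $2m$ parameters. The jump points serve as pivots.

In (G2), there are $2nr$ equations and at most $3nm+l+nr<2nr$ unknowns. The heights serve as pivots. The rigid pieces enter only through Lipschitz free terms.

By Lemma 2, an arbitrarily small change of the jump points and heights makes all these systems unsolvable. Their unknowns range over compact sets, so the staircase is generic for all small $\rho>0$. The functions that equal the heights on the plateaus and are linear on the walls follow this staircase, and they approximate the given tuple.

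Baire's theorem now gives a tuple that works for all $k$. Every interval contains two plateaus of a staircase of large order, and their heights differ by more than $2\rho$. Hence the pieces are strictly increasing. ∎

**6. Both choices are algorithmic.** In both spaces, the rational piecewise linear tuples are dense.

For such a tuple, membership in one of the open sets of Lemma 3 can be confirmed in finite time. It says that a computable function has a positive minimum on a finite union of rational polytopes. A lower bound for this minimum also gives a ball around the tuple that lies in the open set.

The same holds in Lemma 4, once the rigid pieces are computable. Genericity is an open condition on a staircase, so we may search through staircases with rational data. Their genericity is again confirmed by finitely many positive minima.

So we enumerate the open sets and search for nested closed balls, the $j$th of radius less than $2^{-j}$ and contained in the $j$th set. By density, each search ends. The centers compute the pieces with guaranteed accuracy. We do this first for the rigid pieces, and then for the others.

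**7. Gluing.** Move the piece $\psi_{pq}$ to the interval $5i(p,q)+J$. Add rational constants to the pieces, and multiply them all by one rational $\kappa>0$, so that their ranges are disjoint subsets of $(0,1)$ in increasing order. Join the pieces linearly, and continue with slope $1$ at both ends. This is $\psi$.

With $b_{pq}=5i(p,q)+\beta_{pq}$, the argument of $\chi$ in the $q$th term of (2) is $\kappa\varphi_q(x)+c_q$. The constant $c_q$ is computable from the parameters.

### 3.3 Theorem 2: the main estimate

Fix admissible parameters. We prove that every signed measure $\mu$ on the cube satisfies
$$\sum_{q=1}^m\|(\varphi_q)_*\mu\|\ge\|\mu\|.\tag{6}$$

*Motivation.* We split $\mu$ into $2^n$ parts, according to which coordinates are atomic, and give each part to its group of $L$ neurons. Without cancellation, the positive mass would contribute at least $\frac L2\|\mu\|$ to the sum. Steps 2–3 bound the cancellation due to rigid collisions. Steps 4–5 bound all the other cancellation.

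**1. Splitting the measure.** Let $\|\mu\|=1$ and $\sigma=|\mu|$. Changing the sign if necessary, assume that the positive part of $\mu$ has mass at least $1/2$.

Call $t$ a *$p$-atom* if $\sigma\{x:x_p=t\}>0$. The *type* of a point $x$ is the set of those $p$ for which $x_p$ is a $p$-atom.

Fix $\delta>0$. There are countably many $p$-atoms. By the Hahn decomposition and inner regularity, we can therefore find finite sets $A_p$ of $p$-atoms and disjoint compact sets $C^+,C^-$, with union $C$, such that:

- $\mu=\sigma$ on $C^+$, and $\mu=-\sigma$ on $C^-$;
- $\sigma(C)>1-\delta$, and hence $\sigma(C^+)>\frac12-\delta$;
- for each $S$, the set $C_S$ of points of $C$ of type $S$ is compact;
- for $x\in C$, the coordinate $x_p$ is a $p$-atom if and only if $x_p\in A_p$.

**2. Rigid collisions between atoms.** Fix $S$, and put $s=\sigma(C_S)$. Give each site $(p,a)$, where $p\in S$ and $a\in A_p$, the mass $\sigma\{x\in C_S:x_p=a\}$. Number these sites $e_1,e_2,\dots$ so that their masses $\omega_1,\omega_2,\dots$ do not increase. Then
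$$\sum_j\omega_j\le ns,\qquad\omega_j\le ns/j.$$

For a neuron with $S_q=S$, call the pair $(q,j)$ *charged* if $q$ has a rigid collision whose sites include $e_j$ and are all among $e_1,\dots,e_j$.

List the charged pairs in order of non-decreasing $j$, with one collision for each. In the collision for $(q,j)$, the site $e_j$ is new in the sense of Lemma 3. Hence at most $j+3nL$ charged pairs have second index at most $j$. So the $i$th charged pair has second index at least $i-3nL$. Treating the first $3nL$ pairs separately, we get
$$\sum_{(q,j)\text{ charged},\ j>K}\omega_j\le3nL\cdot\frac{ns}K+ns=\Big(\frac L4+n\Big)s.$$
By Lemma 1, fewer than $K$ neurons have a charged pair with $j\le K$.

Let $Y_q$ be the set of $x\in C_S$ for which some $(p,x_p)$ is a site $e_j$ with $(q,j)$ charged. For the fewer than $K$ neurons just mentioned, use $\sigma(Y_q)\le s$. For the others, use the last display. Summing also over $S$, we obtain
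$$\sum_{q=1}^m\sigma(Y_q)\le K+n+\frac L4.\tag{7}$$

Put
$$T_q=(C^+\cap C_{S_q})\setminus Y_q.$$
This set is compact, because the $A_p$ are finite.

**3. The remaining rigid collisions.** Let $R_q$ be the compact set of points $x'\in C^-$ that form a rigid collision of neuron $q$ with some $x\in T_q$. The two points agree on $D_q$, so the type of $x'$ is contained in $S_q$.

Suppose that this type equals $S_q$. Then all sites of the collision were numbered in step 2, and the last of them is charged for $q$. Since $x\notin Y_q$, we have $x'\in Y_q$.

Let $R'_q$ consist of the points of $R_q$ whose type is a proper subset of $S_q$. Call a point *crowded* if it belongs to at least $2n$ of the sets $R'_q$. We claim that the crowded points form a $\sigma$-null set.

Choose crowded points $y^1,y^2,\dots$ for as long as possible, subject to this rule: if $y^i_p$ is not a $p$-atom, then $y^i_p\ne y^j_p$ for all $j<i$.

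Each $y^i$ gives $2n$ rigid collisions of different neurons. The collision of neuron $q$ has a site $(p,y^i_p)$, where $p\in S_q$ and $y^i_p$ is not a $p$-atom. By the rule, this site is new. After $r$ points, at most $nr+\sum_p|A_p|$ sites have been used. So Lemma 3 gives
$$2nr\le nr+\sum_p|A_p|+3nm.$$
Hence the process stops. Every crowded point then lies in one of finitely many hyperplanes $x_p=y^i_p$, where $y^i_p$ is not a $p$-atom. These hyperplanes are $\sigma$-null, which proves the claim.

Thus $\sum_q\sigma(R'_q)\le2n$. Also,
$$\sigma(T_q)-\sigma(R_q)\ge\sigma(C^+\cap C_{S_q})-\sigma(Y_q)-\sigma(R'_q).$$
Each type is assigned to $L$ neurons, so the first terms on the right add up to $L\sigma(C^+)$. By (7),
$$\sum_q\big(\sigma(T_q)-\sigma(R_q)\big)\ge\frac L4-K-3n-L\delta.\tag{8}$$

**4. Walls.** Take a generic staircase of large order $k$ that the pieces follow. The numbers $t$ that lie on a given wall or plateau fill an interval of length at most $2/k$. Let $\eta_k$ be the supremum of
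$$\sigma\{x\in C:\ x_p\in I\setminus A_p\}$$
over all $p$ and all intervals $I$ of length at most $2/k$. As functions of $I$, these expressions are finite measures without atoms. Therefore $\eta_k\to0$.

Let $V_q$ be the set of $x\in C$ such that, for some $p\in D_q$, the coordinate $x_p$ is outside $A_p$ and lies on a wall of $(p,q)$.

Fix $p$. As long as some $t$ lies on two unmarked walls of pairs $(p,\cdot)$, mark these two walls. Since (G1) is impossible, at most $4m$ walls get marked. Afterwards, every $t$ lies on at most one unmarked wall with this $p$. Summing over $p$, we get
$$\sum_q\sigma(V_q)\le n+4nm\eta_k.\tag{9}$$

**5. Plateaus.** By a *$q$-pair* we mean points $x\in T_q\setminus V_q$ and $x'\in C^-\setminus V_q$ with $\varphi_q(x)=\varphi_q(x')$.

For each $p\in D_q$, the coordinate $x_p$ then lies on a plateau $P_p$. Put $D'=\{p\in D_q:x'_p\notin A_p\}$. For $p\in D'$, the coordinate $x'_p$ lies on a plateau $P'_p$.

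Replacing the value of a piece by the height of its plateau changes $u_{pq}$ by at most $2\rho$. So the $q$-pair gives an inequality (5), with $x'$ in place of $y^i$, and with
$$z=\sum_{p\in S_q}u_{pq}(x_p)-\sum_{p\in D_q\setminus D'}u_{pq}(x'_p)$$
in place of $z_j$.

All arguments in this expression belong to the sets $A_p$. Thus $z$ lies in a finite set that does not depend on $k$. Fix an integer $l\ge1$ that bounds both the size of this set and the absolute values of its elements, and let $k\ge l$.

Say that the $q$-pair *exposes* the plateau $P_p$ if $p\notin D'$ or $P'_p\ne P_p$. An exposed plateau occurs exactly once in the inequality.

We now mark plateaus in rounds. Suppose that some point $x'$ belongs, for $2n$ different neurons $q$, to $q$-pairs that expose unmarked plateaus. Then we mark all plateaus in these $2n$ inequalities, and repeat.

Different neurons have different plateaus. Hence $3m+l$ rounds would produce a configuration (G2). So the process stops with at most $4n^2(3m+l)$ marked plateaus. This bound does not depend on $k$.

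Let $T'_q$ consist of the points of $T_q$ whose coordinates in $D_q$ all lie on unmarked plateaus. It is compact and disjoint from $V_q$, and
$$\sum_q\sigma\big(T_q\setminus(T'_q\cup V_q)\big)\le4n^2(3m+l)\eta_k.\tag{10}$$

**6. Adding up.** Let $B_q=\varphi_q^{-1}(\varphi_q(T'_q))$. This is a compact set, and
$$\|(\varphi_q)_*\mu\|\ge\mu(B_q)\ge\sigma(T'_q)-\sigma(B_q\cap C^-)-\delta.\tag{11}$$

Let $R_q^k$ be the set of $x'\in C^-$ for which some $x\in T_q$ satisfies
$$\varphi_q(x)=\varphi_q(x'),\qquad|x_p-x'_p|\le2/k\quad\text{for all }p\in D_q.$$
These sets are compact, and they decrease to $R_q$ as $k\to\infty$.

Put $Z_q=(B_q\cap C^-)\setminus(V_q\cup R_q^k)$. A point $x'\in Z_q$ forms a $q$-pair with some $x\in T'_q$. If this pair exposed no plateau, then $x_p$ and $x'_p$ would lie on the same plateau for every $p\in D_q$. That would give $x'\in R_q^k$. So the pair exposes a plateau, which is unmarked because $x\in T'_q$.

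Since the marking has stopped, each point lies in fewer than $2n$ of the sets $Z_q$. Therefore $\sum_q\sigma(Z_q)\le2n$.

Sum (11) over $q$, and use (9) and (10). The set $V_q\cap C^+$ is lost from $T_q$, and the set $V_q\cap C^-$ is counted in $B_q\cap C^-$, so $\sigma(V_q)$ is subtracted only once. We obtain
$$\sum_q\|(\varphi_q)_*\mu\|\ge\sum_q\big(\sigma(T_q)-\sigma(R_q^k)\big)-3n-m\delta-\big(4nm+4n^2(3m+l)\big)\eta_k.$$
Let $k\to\infty$, apply (8), and then let $\delta\to0$. The result is
$$\sum_q\|(\varphi_q)_*\mu\|\ge\frac L4-K-6n=4n^2-6n\ge1.$$
This proves (6).

### 3.4 Theorem 2: an algorithm that computes $\chi$ from $f$

**1. One approximation step.** The sums $\sum_q\chi_q\circ\varphi_q$ with continuous $\chi_q$ and $\|\chi_q\|\le1$ form a convex symmetric set. The supremum of their integrals against $\mu$ is the left-hand side of (6). By the Hahn–Banach and Riesz theorems, the closure of this set contains the unit ball of $C([0,1]^n)$.

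So, if $\|f\|<M$, there are rational piecewise linear functions $\chi_q^{(1)}:\mathbb R\to\mathbb R$ with
$$\|\chi_q^{(1)}\|\le M,\qquad\Big\|f-\sum_q\chi_q^{(1)}\circ\varphi_q\Big\|<M/2.$$
The last norm is computable from the input. Hence a search through all candidates, with increasing precision, finds such functions.

**2. Iteration.** Apply the same step to the remainder, with $M/2$ in place of $M$, and continue. We get functions with $\|\chi_q^{(j)}\|\le2^{1-j}M$. After $j$ steps, the remainder has norm less than $2^{-j}M$.

The series $\chi_q=\sum_j\chi_q^{(j)}$ thus converge at a known rate. Their sums are computable from the input, and
$$f=\sum_q\chi_q\circ\varphi_q,\qquad\|\chi_q\|\le2M.$$

**3. One outer function.** The argument $\kappa\varphi_q(x)+c_q$ of the $q$th term of (2) lies in the interval $[4nq-1,\ 4nq+2n+1]$. These intervals are disjoint because $n\ge2$. On the $q$th of them, put
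$$\chi(t)=\frac1{v_q}\,\chi_q\Big(\frac{t-c_q}{\kappa}\Big).$$
Extend $\chi$ linearly between the intervals, and by constants beyond them. Then $\chi$ is continuous and computable from the input, $\|\chi\|\le4M$, and (2) equals $f$. Q.E.D.
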